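# Approximation schemes and faster dynamic programming for the 0–1 Time-Bomb Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 0–1 Time-Bomb Knapsack Problem (01-TB-KP) asks for a set of items that fits in a knapsack and maximises the total profit times the probability that no packed item explodes. Monaci, Pike-Burke and Santini showed that it is weakly $\mathcal{NP}$-hard and solvable in $O(n^2c\,p_{\max})$ time. We strengthen this classification by giving fully polynomial time approximation schemes that respect the capacity exactly. A deterministic scheme uses $\tilde O(n^{5/2}\varepsilon^{-3/2})$ arithmetic operations, and under the Strong Exponential Time Hypothesis the exponent $3/2$ cannot be lowered. A randomised scheme uses $\tilde O(n+\varepsilon^{-3})$ operations, or $\tilde O(n+\varepsilon^{-1-\rho})$ if $(\min,+)$-convolution has exponent $\rho\in[3/2,2]$. We also give a randomised exact algorithm using $\tilde O(n^2w_{\max}p_{\max})$ operations, with maxima taken over all items.

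*Keywords:* knapsack problem, stochastic optimization, approximation schemes, dynamic programming

## 1. Introduction

In the 0–1 Knapsack Problem (01-KP), items with given profits and weights compete for a limited capacity. Although $\mathcal{NP}$-hard, the problem has pseudo-polynomial algorithms and a *fully polynomial time approximation scheme* (FPTAS), which finds a solution within a factor $1-\varepsilon$ of the optimum in time polynomial in the input length and $1/\varepsilon$.

Monaci, Pike-Burke and Santini [17] introduced the **0–1 Time-Bomb Knapsack Problem** (01-TB-KP), in which each packed item may explode and destroy the whole load. Their applications are the shipment of hazardous goods and the placement of vulnerable software in data centres. They proved weak $\mathcal{NP}$-hardness [17, Theorem 4.3], using a Dynamic Programming (DP) algorithm with running time $O(n^2c\,p_{\max})$. This time is exponential in the input length, and the theorem does not say how well the problem can be approximated.

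The difficulty is that a partial solution has three attributes: weight, profit and survival probability. Rounding the last two to precision $\varepsilon$ gives tables of size at least $\varepsilon^{-2}$. We show that precision $\sqrt\varepsilon$ suffices for one coordinate, because the inequality of arithmetic and geometric means bounds the objective with an error of second order.

Section 2 defines the problem and reviews related work, and Section 3 derives the bounds used by our algorithms. Section 4 presents the approximation schemes, Section 5 the exact algorithm, and Section 6 lower bounds on the running time.

Our contributions are as follows:

- We give a deterministic FPTAS using $\tilde O(n^{5/2}\varepsilon^{-3/2})$ operations (Theorem 4.2). Under the Strong Exponential Time Hypothesis (SETH), no FPTAS has a smaller exponent of $1/\varepsilon$ (Theorem 6.2).
- We give a randomised FPTAS using $\tilde O(n+\varepsilon^{-1-\rho})$ operations, where $\rho\in[3/2,2]$ is an exponent for $(\min,+)$-convolution (Theorem 4.6). The trivial value is $\rho=2$, and the value reported in [20] gives $\tilde O(n+\varepsilon^{-2.834})$. For schemes nearly linear in $n$, an exponent below $3\rho/2$ would solve the decision version of convolution with an exponent below $\rho$ (Theorem 6.3).
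- We give a randomised exact algorithm using $\tilde O(n^2w_{\max}p_{\max})$ operations (Theorem 5.1). When all items are time-bombs, this replaces the capacity in the bound of [17] by the largest weight, up to logarithmic factors.

## 2. Problem definition

An instance has a capacity $c$ and $n$ items. Item $j$ has positive integer weight $w_j\le c$, positive integer profit $p_j$, and rational probability $q_j\in[0,1)$ of exploding. Put $\pi_j=1-q_j$ and $\ell_j=-\ln\pi_j$. For an item set $S$, let $W(S)$, $P(S)$ and $L(S)$ be the sums of $w_j$, $p_j$ and $\ell_j$ over $S$, and let

$$\Pi(S)=\prod_{j\in S}\pi_j,\qquad f(S)=P(S)\,\Pi(S),\qquad F(S)=\ln f(S)=\ln P(S)-L(S).$$

The 01-TB-KP is to maximise $f(S)$ over the *feasible* sets, those with $W(S)\le c$. We fix an optimal set $S^*$ and write $P^*=P(S^*)$. We may assume $c\le n\,w_{\max}$ and $\varepsilon\le1/4$.

As in [17], running times count arithmetic operations. Outside Section 4.1 these also include logarithms, exponentials and rounding. The notation $\tilde O$ hides factors polylogarithmic in $n$, $1/\varepsilon$, $c$ and $p_{\max}$.

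The $(\min,+)$-convolution of sequences $a,a'$ has entries $\min_{i+j=k}(a_i+a'_j)$. Throughout, $\rho\in[3/2,2]$ is a constant such that, for integer sequences of length $N$, it can be computed deterministically in time $N^\rho$ times a polylogarithm of $N$ and the largest entry. Clearly $\rho=2$ qualifies. Zhou [20, Section 1.1 and Lemma 3.9] obtains $\rho=1.834$ from an algorithm of Liu.

### 2.1. Related problems

After [17], Montemanni and Smith [18] developed model-based algorithms for the 01-TB-KP. We know of no earlier approximation scheme specific to it. Routine rounding of both $P$ and $L$, in the spirit of the framework of Mittal and Schulz [16], gives one using $\tilde O(n^3\varepsilon^{-2})$ operations.

The closest earlier work is by Goldberg and Rudolf [12], on the problem without a capacity. They prove $\mathcal{NP}$-hardness, show that an optimal solution has at most one item with $q_j>1/2$, and give an FPTAS with time $O(n^4/\varepsilon)$. Our reductions extend their choice of probabilities.

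For the 01-KP, Chen et al. [7] and Mao [15] gave schemes with time $\tilde O(n+\varepsilon^{-2})$, recently improved to $\tilde O(n+\varepsilon^{-\rho})$ [8]. For a fixed total profit, the 01-TB-KP is an integer program with two constraints. The exact algorithm of Chen, Mao and Zhang [9] for such programs is nearly linear in $n$ but superlinear in $w_{\max}p_{\max}$, so its bound is incomparable with ours.

We borrow three further ideas. Using curvature to justify a grid of spacing $\sqrt\varepsilon$ goes back to Dudley [11], and underlies Chan's core-set construction [5]. Random splitting followed by a tree of convolutions is due to Bringmann [3]; see also [6, 10]. Narrowing a DP table by ordering the items randomly appears in [4, 13].

## 3. Bounds for the 01-TB-KP

### 3.1. Bound on the probabilities

Call item $j$ *risky* if $q_j>1/2$, and *safe* otherwise. The last assertion below is from [12].

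**Lemma 3.1.** *Every $j\in S^*$ satisfies $q_j\le p_j/P^*$. Hence $\sum_{j\in S^*}q_j\le1$, and $S^*$ has at most one risky item.*

*Proof.* Removing $j$ from $S^*$ does not increase $f$. Thus $P^*-p_j\le\pi_jP^*$. □

### 3.2. A separable lower bound

Given an integer $G\ge1$, put $\alpha=1/(G+1)$. For a real *shift* $t$, define

$$v_t(S)=\alpha\ln\frac{P(S)-t}{\alpha}-L(S),$$

with $v_t(S)=-\infty$ if $P(S)\le t$.

**Lemma 3.2.** *Let $S$ be the disjoint union of $S_0,\dots,S_G$.*

1. *If $\sum_it_i=0$, then $\sum_iv_{t_i}(S_i)\le F(S)$.*
2. *Let $\delta\le1/4$ and $0<\xi\le\alpha\sqrt\delta\,P(S)$. There are multiples $t_i$ of $\xi$ with $\sum_it_i=0$, $|P(S_i)-t_i-\alpha P(S)|<\xi$ for all $i$, and $\sum_iv_{t_i}(S_i)\ge F(S)-\delta$.*

*Proof.* The numbers $(P(S_i)-t_i)/\alpha$ have mean $P(S)$, so part 1 follows from the concavity of the logarithm.

For part 2, the numbers $P(S_i)-\alpha P(S)$ sum to zero. Round their partial sums down to multiples of $\xi$, and let the $t_i$ be the successive differences. Then $P(S_i)-t_i=\alpha P(S)(1+e_i)$, where $\sum_ie_i=0$ and $|e_i|<\xi/(\alpha P(S))\le\sqrt\delta$. Since $\ln(1+e)\ge e-e^2$ for $|e|\le1/2$,

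$$\sum_iv_{t_i}(S_i)=F(S)+\alpha\sum_i\ln(1+e_i)\ge F(S)-\delta.\qquad\square$$

### 3.3. Bound from the continuous relaxation

Let $U$ be a known upper bound on the profit $P(S)$ of every feasible set, for example $n\,p_{\max}$.

**Lemma 3.3.** *With $\tilde O(n)$ operations one can find at most two integers, one of which is within $11\sqrt{Up_{\max}}$ of $P^*$.*

*Proof.* The first integer is $0$, which suffices if $P^*<8p_{\max}$. Otherwise, extend $P,L,W$ linearly to $[0,1]^n$. Let $\hat x$ maximise the concave function $F=\ln P-L$ subject to $W\le c$ and $P\ge8p_{\max}$, and put $\hat P=P(\hat x)$.

For fixed $P$ this is a linear program with two constraints, so we may assume that $\hat x$ has at most two fractional entries. Rounding them down gives

$$F(S^*)\ge F(\hat x)+\ln(1-2p_{\max}/\hat P).$$

Put $r=|\hat P-P^*|/(\hat P+P^*)$. The midpoint of $\hat x$ and $S^*$ is feasible for the relaxation, so

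$$F(\hat x)\ge\tfrac12\big(F(\hat x)+F(S^*)\big)-\tfrac12\ln(1-r^2).$$

Together these inequalities give $r^2\le2p_{\max}/\hat P\le1/4$. Hence $\hat P$ and $P^*$ are within a factor $3$ of each other, and

$$|\hat P-P^*|\le4\sqrt{2p_{\max}\hat P}\le10\sqrt{Up_{\max}}.$$

The optimal value for fixed $P$ is strictly concave in $P$, so binary search over the integers locates $\hat P$ to within $1$. Each linear program takes $O(n)$ operations [19]. □

## 4. Approximation schemes

Both schemes manipulate *lists* of item sets. Each member is stored through its totals and pointers from which it can be recovered. We use a standard data structure.

**Lemma 4.1.** *Given $N$ lines, each with a weight, preprocessing in $O(N\log^2N)$ time allows two queries in $O(\log^2N)$ time: find a lightest line passing on or above a given point, and find the highest line at a given abscissa among those not exceeding a given weight.*

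*Proof.* Build a balanced binary tree on the lines sorted by weight, and store the upper envelope at each node. Either query evaluates $O(\log N)$ envelopes by binary search. □

### 4.1. Dynamic programming

**Theorem 4.2.** *A feasible set $S$ with $f(S)\ge(1-\varepsilon)f(S^*)$ can be found deterministically with $\tilde O(n^{5/2}\varepsilon^{-3/2})$ operations.*

*Proof.* If all items are risky, the best single item is optimal by Lemma 3.1. Otherwise $f(S^*)\ge1/2$. Put $\eta=\varepsilon/n$ and $V=\sum_jp_j$. Let $t$ range over $0$ and the numbers $\pm\frac12(1+\sqrt\eta)^i$ in $[-V,V]$. Let $y$ range over the numbers $(1+\eta)^i/(64V)$ not exceeding $V$. In both cases $i\ge0$ is an integer.

Start from $\mathcal X_0=\{\emptyset\}$. At step $j$, the candidates are the members of $\mathcal X_{j-1}$, with and without item $j$. For each pair $(t,y)$, the list $\mathcal X_j$ keeps a lightest candidate $S$, if any, with

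$$(P(S)-t)\,\Pi(S)^2\ge y.\tag{1}$$

We return the best feasible member of $\mathcal X_n$. The left side of (1) is linear in $t$, and there are $\tilde O(\eta^{-3/2})$ pairs. By Lemma 4.1, each step takes $\tilde O(\eta^{-3/2})$ operations.

Let $S_0=S^*\cap\{j+1,\dots,n\}$. We show by induction on $j$ that some member of $\mathcal X_j$ forms with $S_0$ a feasible set of value at least $(1-\eta)^jf(S^*)$. This is clear for $j=0$. For $j\ge1$, the induction hypothesis gives a candidate $S_1$ such that $S=S_0\cup S_1$ is feasible and $f(S)\ge(1-\eta)^{j-1}f(S^*)\ge1/4$.

The number $t^\circ=(P(S_1)-P(S_0))/2$ is a multiple of $1/2$. Hence some grid point $t$ satisfies $|t-t^\circ|\le\sqrt\eta\,|t^\circ|\le\sqrt\eta\,P(S)/2$. Put $u_1=P(S_1)-t$ and $u_0=P(S_0)+t$. These numbers equal $P(S)/2\pm(t^\circ-t)$, so both lie between $P(S)/4$ and $P(S)$, and

$$4u_0u_1\ge(1-\eta)P(S)^2.$$

Moreover $V\ge u_1\Pi(S_1)^2\ge f(S)^2/(4P(S))\ge1/(64V)$.

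Take the largest grid value $y\le u_1\Pi(S_1)^2$. The set $S_1'$ kept for $(t,y)$ is no heavier than $S_1$. With $u_1'=P(S_1')-t$,

$$f(S_0\cup S_1')^2=(u_0+u_1')^2\,\Pi(S_0)^2\Pi(S_1')^2\ge4u_0\,\Pi(S_0)^2\,y\ge\frac{1-\eta}{1+\eta}f(S)^2\ge(1-\eta)^2f(S)^2.$$

This completes the induction, and $(1-\eta)^n\ge1-\varepsilon$. □

The proof needs only upper bounds on the ratios of consecutive grid points. The grids can therefore consist of floating-point numbers with $O(\log(n/\varepsilon))$-bit mantissas. The bit complexity is then $\varepsilon^{-3/2}$ times a polynomial in the input length and $\log(1/\varepsilon)$.

**Observation.** Without a capacity, it suffices to keep for each $t$ one candidate maximising the left side of (1). This gives an FPTAS for the problem of [12] using $\tilde O(n^{3/2}\varepsilon^{-1/2})$ operations.

### 4.2. Divide and conquer

The second scheme works with an internal accuracy $\delta=2^{-R}\le1/16$. It tries every power of two up to $n\,p_{\max}$ as a scaling factor for the profits, and returns the best feasible set found. We analyse the run in which $1\le P^*<2$.

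By Lemma 3.1, we may delete the items with $p_j>2$ or $q_j>p_j$. Every remaining safe item has $\ell_j\le2q_j\le2p_j$, and every remaining risky item has $p_j>1/2$. Risky items are set aside until the last step.

#### 4.2.1. Preprocessing

We first organise the safe items into disjoint *units*. Each unit has a *class* $r\in\{0,\dots,R\}$ and a family of subsets called *options*.

**Lemma 4.3.** *With $\tilde O(n+\delta^{-2})$ operations one can construct units with $\tilde O(n+\delta^{-2})$ options in total, such that options of class $r$ have profit at most $2^{1-r}$. Moreover, some feasible set $S^\circ$ with $F(S^\circ)\ge F(S^*)-18\delta$ consists of the risky item of $S^*$, if any, and one option from each of at most $2^{r+3}$ units of class $r$, for every $r$.*

*Proof.* A safe item with $2^{-r}<p_j\le2^{1-r}$ is a unit of class $r$, with itself as the only option.

The other safe items have $p_j\le\delta$. Partition them by the value of $\lfloor\ell_j/(\delta p_j)\rfloor$ into at most $3/\delta$ *chains*, and sort each chain by nondecreasing $w_j/p_j$. Let $\Gamma$ consist of $0$ and the numbers $\delta^2(1+\delta)^i\le2$, $i\ge0$. For each chain and each $\gamma\in\Gamma$, *mark* the longest prefix of profit at most $\gamma$, and also that prefix extended by one item.

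Let $s_j$ be the total profit preceding item $j$ in its chain. Within a chain, the items with $s_j<\delta$ form a unit of class $R$, and those with $2^{-r}\le s_j<2^{1-r}$ form a unit of class $r$. Items with $s_j\ge2$ are discarded. The options of such a unit are its intersections with marked prefixes. They have profit at most $2^{-r}+\delta\le2^{1-r}$, and prefix sums give their totals within the stated time.

Suppose that $S^*$ takes profit $a$ from a chain. Replace this part by the fractional prefix whose profit is the largest $\gamma\in\Gamma$ with $\gamma\le a$. The weight does not increase, $L$ increases by at most $\delta a$, and the profit falls by at most $\delta a+\delta^2$. Over all chains, $L$ increases by at most $2\delta$ and $P$ falls by at most $5\delta$.

Each chain now has at most one fractional item. Move these fractional values to a vertex of the polytope on which $P$, $L$ and $W$ are unchanged. At most three remain fractional, and we set them to zero. The resulting set $S^\circ$ is feasible, meets every chain in a marked prefix, and satisfies $P^*-8\delta\le P(S^\circ)<2$. Therefore

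$$F(S^\circ)\ge F(S^*)+\ln(1-8\delta)-2\delta\ge F(S^*)-18\delta.$$

Apart from the at most $3\cdot2^R$ first units of chains, each unit of class $r$ met by $S^\circ$ accounts for a separate profit of at least $2^{-r}$, from its item or its chain. There are thus at most $2^{r+1}$ of them, and the count follows. □

#### 4.2.2. Merging

We will have $G$ lists, to be merged in pairs with a *total* loss of $O(\delta)$. Rounding values to multiples of $\delta/G$ would achieve this, but the convolutions would be too long. We use the coarser step $\delta/\sqrt G$ and add a quadratic penalty to the weight, which allows the errors of different pairs to cancel.

Fix $b\ge64$ with $b=\tilde O(1)$, and an even $G\le b/\delta$. Put

$$\alpha=\frac1{G+1},\qquad\xi=\frac{\alpha\sqrt\delta}{32},\qquad m=\lceil\sqrt G\rceil,\qquad\eta=\frac\delta{m^2}.$$

The indices range as follows:

- $t$ over the multiples of $\xi$ in $[-2\alpha b,2\alpha b]$;
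- $y$ over the multiples of $\eta$ in $[-6\alpha b,6\alpha b]$;
- $z$ over the multiples of $\delta/m$ in $[-6\alpha b-\delta,6\alpha b+\delta]$;
- $\omega$ over the powers of two in $[1/8,\,2cm^2]$.

**Algorithm 1** $\mathrm{Merge}_G(\mathcal X_1,\mathcal X_2)$.

1. Delete members heavier than $c$. For $i=1,2$ and all $(t,y)$, let $A_i(t,y)$ be a lightest $S\in\mathcal X_i$ with $v_t(S)\ge y$. If there is none, its weight is $+\infty$.
2. For all $\omega,t,z$, compute
$$D_i^\omega(t,z)=\min_{y:\,|z-y|\le\delta}\Big\{W(A_i(t,y))+\omega(z-y)^2/\delta^2\Big\}.$$
3. For every $\omega$ and every pair of sums $(t_1+t_2,\,z_1+z_2)$, minimise $D_1^\omega(t_1,z_1)+D_2^\omega(t_2,z_2)$. If the minimum is finite, output the entry $A_1(t_1,y_1)\cup A_2(t_2,y_2)$, where $y_1,y_2$ attain the minima in step 2. Its *shift* is $t_1+t_2$ and its *score* is $y_1+y_2$.

**Lemma 4.4.** *Algorithm 1 outputs $\tilde O(\delta^{-3/2}G^{-1/2})$ entries and uses $\tilde O(|\mathcal X_1|+|\mathcal X_2|+\delta^{-3/2}+\delta^{-3\rho/2}G^{-\rho/2})$ operations.*

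*Proof.* There are $\tilde O(\delta^{-1/2})$ values of $t$, $\tilde O(\delta^{-1})$ of $y$, $\tilde O(\delta^{-1}G^{-1/2})$ of $z$, and $\tilde O(1)$ of $\omega$.

The condition $v_t(S)\ge y$ reads $(P(S)-t)e^{-L(S)/\alpha}\ge\alpha e^{y/\alpha}$, so Lemma 4.1 handles step 1. For fixed $t$ and $\omega$, step 2 is a $(\min,+)$-convolution with a convex sequence of length $2m^2+1=\tilde O(1/\delta)$. This takes linear time by matrix searching [2].

Step 3 is a two-dimensional convolution. Padding the rows turns it into a one-dimensional convolution of length $\tilde O(\delta^{-3/2}G^{-1/2})$. Multiplication by $8m^4$ makes its finite entries integers, and a large integer replaces $+\infty$. Minimisers are recovered by appending the index as low-order digits. □

**Lemma 4.5.** *Let $\mathcal X_1,\dots,\mathcal X_G$ be lists on disjoint sets of safe items, whose members have profit at most $b/G$. Let $S_i\in\mathcal X_i$, and let $S_0$ consist of other items. Suppose that $S=S_0\cup\dots\cup S_G$ is feasible and $1/32\le P(S)\le b$. Then $S_0$ and one entry from each list $\mathrm{Merge}_G(\mathcal X_{2k-1},\mathcal X_{2k})$ form a feasible set $S'$ with $F(S')\ge F(S)-11\delta$.*

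*Proof.* *Choosing the indices.* Take shifts $t_0,\dots,t_G$ from Lemma 3.2(2). For $i\ge1$ we have $(P(S_i)-t_i)/\alpha\in[1/64,2b]$, $P(S_i)\le2\alpha b$ and $L(S_i)\le4\alpha b$. Hence $|t_i|\le2\alpha b$ and $|v_{t_i}(S_i)|\le5\alpha b$.

Round $v_{t_i}(S_i)$ down to a multiple $y_i$ of $\eta$. Then $(t_i,y_i)$ is a valid index and $W(A_i(t_i,y_i))\le W(S_i)$. Since $G\eta\le\delta$,

$$v_{t_0}(S_0)+\sum_{i\ge1}y_i\ge F(S)-2\delta.\tag{2}$$

*One pair of lists.* Consider $\mathcal X_1,\mathcal X_2$; the other pairs are treated in the same way. Put $\bar y=y_1+y_2$ and $\bar W=W(A_1(t_1,y_1))+W(A_2(t_2,y_2))\le c$. For an output entry, let $\Delta W$ be its weight minus $\bar W$, and let $\Delta y$ be its score minus $\bar y$. Call the entry *admissible* if its shift is $t_1+t_2$ and $|\Delta y|\le4\delta$.

We claim that for every $\mu\in[1/(8\delta),\,c/\eta]$ some admissible entry satisfies

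$$\Delta W\le\mu(\Delta y+\eta).\tag{3}$$

Choose $\omega$ with $\mu\delta\le\omega<2\mu\delta$, and put $s=\mu\delta^2/(2\omega)\le\delta/2$. For all $y,z$,

$$\frac{\omega(z-y)^2}{\delta^2}=\frac{\omega(z-y-s)^2}{\delta^2}+\mu(z-y)-\frac{\omega s^2}{\delta^2}.\tag{4}$$

Let $z_i$ be a multiple of $\delta/m$ nearest to $y_i+s$. Then $|z_i-y_i|\le\delta$, and at $(y_i,z_i)$ the first term on the right of (4) is at most $\omega/(4m^2)\le\mu\eta/2$.

Take the entry output for $\omega$ and $(t_1+t_2,z)$, where $z=z_1+z_2$. Let $W'$ be its weight and $y'$ its score. Both $y'$ and $\bar y$ are within $2\delta$ of $z$, so the entry is admissible. Its minimality and (4), after cancelling the constant terms, give

$$W'+\mu(z-y')\le\bar W+\mu(z-\bar y)+\mu\eta.$$

This is (3).

Next, for *every* $\mu>0$ some admissible entry satisfies

$$\Delta W\le\mu(\Delta y+2\eta).\tag{5}$$

For $\mu>c/\eta$, use the entry found for $c/\eta$. Since $\Delta W\ge-c$, inequality (3) gives $\Delta y+2\eta\ge0$, so (5) persists as $\mu$ increases. For $\mu<1/(8\delta)$, use the entry found for $1/(8\delta)$. Here (3) gives $\Delta W\le5/8$, so $\Delta W\le0$ by integrality, and (5) persists as $\mu$ decreases.

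It follows that some convex combination of admissible entries has $\Delta W\le0$ and $\Delta y\ge-2\eta$. Otherwise a line would strictly separate the finitely many points $(\Delta W,\Delta y+2\eta)$ from the quadrant $(-\infty,0]\times[0,\infty)$. After a small perturbation, this line would give a $\mu>0$ for which every admissible entry violates (5).

*Combining the pairs.* Consider the linear program that chooses a convex combination of admissible entries for each pair, keeps the total $\Delta W$ nonpositive, and maximises the total $\Delta y$. Its value is at least $-G\eta\ge-\delta$.

It has $G/2+1$ constraints besides nonnegativity. A basic optimal solution therefore selects a single entry for every pair except at most one, which is split between two entries. For that pair take the lighter entry, losing at most $8\delta$ in score.

The selected entries and $S_0$ form a feasible set $S'$, and their scores sum to at least $\sum_{i\ge1}y_i-9\delta$. Their shifts and $t_0$ sum to zero. Each entry is a union of two sets whose values $v_t$ sum to at least its score. Lemma 3.2(1) and (2) now give $F(S')\ge F(S)-11\delta$. □

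#### 4.2.3. The complete scheme

Let $K$ be the least power of two with $K\ge R+7$, and put $b=64K^2(R+1)$.

**Algorithm 2** Approximation scheme, for one scaling of the profits.

1. Construct the units of Lemma 4.3.
2. For each class $r$, with $k=2^{r+3}$:
   - Assign its units independently and uniformly to $k$ groups.
   - For each group, perform $K$ independent *trials*. A trial assigns the units of the group independently and uniformly to $K^2$ buckets. The list of a bucket contains $\emptyset$ and all options of its units.
   - Within each trial, merge the lists in pairs, in rounds with parameters $G=kK^2,kK^2/2,\dots,2k$.
   - For each group, pool the $K$ resulting lists. Merge the group lists in pairs, in rounds with $G=k,k/2,\dots,2$.
3. Pad the $R+1$ class lists with copies of $\{\emptyset\}$ to the next power of two. Merge them in pairs until one list remains, with $G$ equal to the current number of lists.
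4. Return the best feasible set consisting of a member of that list and at most one risky item.

**Theorem 4.6.** *Let $\rho\in[3/2,2]$ be as in Section 2. A randomised algorithm using $\tilde O(n+\varepsilon^{-1-\rho})$ operations always returns a feasible set $S$, and with probability at least $3/4$ this set satisfies $f(S)\ge(1-\varepsilon)f(S^*)$.*

*Proof.* Call a trial *good* if it puts the units used by $S^\circ$ in different buckets. A group receives more than $K$ of these units with probability at most $1/K!\le2^{-K}$. If it receives at most $K$, each of its trials is good with probability at least $1/2$. There are fewer than $16/\delta$ groups. Hence, with probability at least $1-32\cdot2^{-K}/\delta\ge3/4$, every group has a good trial. Fix one for each group.

We follow a feasible *reference* set through the rounds, starting from $S^\circ$. In each round we apply Lemma 4.5 to the $G$ lists being merged, using only the fixed trials. The rest of the reference set serves as $S_0$. There are $O(R^2)$ rounds, so the total loss in $F$ is $O(R^2\delta)$. Choose $\delta=\Theta(\varepsilon/\log^2(1/\varepsilon))$ so that this loss, including that of Lemma 4.3, is at most $\varepsilon$.

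We check the hypotheses of Lemma 4.5. Always $G\le b/\delta$. Members have profit at most $16K^2/G$ in step 2, and at most $32K^2(R+1)/G$ in step 3. The reference set has profit at most $16K^2(R+1)+2\le b$.

If $S^*$ has a risky item, that item stays in the reference set, whose profit therefore exceeds $1/2$. Otherwise $L(S^*)\le2$ by Lemma 3.1, so $F(S^*)\ge-2$. The reference set then has $F\ge-3$, and its profit is at least $e^{-3}>1/32$. Thus the lemma applies in every round, and step 4 finds a set of value at least $e^{-\varepsilon}f(S^*)\ge(1-\varepsilon)f(S^*)$.

The bucket lists have total size $\tilde O(n+\delta^{-2})$. A round performs $\tilde O(G)$ merges, where $G=\tilde O(1/\delta)$. By Lemma 4.4, its cost beyond reading its input is

$$\tilde O\big(G\delta^{-3/2}+G^{1-\rho/2}\delta^{-3\rho/2}\big)=\tilde O\big(\delta^{-5/2}+\delta^{-1-\rho}\big)=\tilde O(\delta^{-1-\rho}).$$

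In step 4, represent each member $S$ by the line $t\mapsto(P(S)-t)\Pi(S)$. For each risky item $j$, query Lemma 4.1 at $t=-p_j$ with weight limit $c-w_j$. Finally, there are only $\tilde O(1)$ scalings. □

## 5. Exact algorithm

We now combine the recursion of [17] with a random item order [4, 13]. Lemma 3.3 tells us which part of the table to compute.

**Theorem 5.1.** *A randomised algorithm finds an optimal solution with probability at least $3/4$, using*

$$\tilde O\big(n\sqrt{c\,w_{\max}\,U\,p_{\max}}\big)$$

*operations. With $U=n\,p_{\max}$ this is $\tilde O(n^2w_{\max}p_{\max})$.*

*Proof.* We run the following for both integers of Lemma 3.3, and analyse the run with the estimate $\tilde P$ that is close to $P^*$. Order the items uniformly at random, and put $S_j^*=S^*\cap\{1,\dots,j\}$. Define

$$d_j=W(S_j^*)+\big\lfloor j\,(c-W(S^*))/n\big\rfloor.$$

Bernstein's inequality remains valid for sampling without replacement [14, Theorem 4]. The squared weights in $S^*$ sum to at most $c\,w_{\max}$, and the squared profits to at most $Up_{\max}$. So there is an absolute constant $C$ such that, with probability at least $3/4$, for every $j$ the pair $(d,v)=(d_j,P(S_j^*))$ lies in the *band*

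$$|d-jc/n|\le C\sqrt{c\,w_{\max}}\,\log(2n),\qquad|v-j\tilde P/n|\le C\sqrt{Up_{\max}}\,\log(2n).$$

For nonnegative integers $d,v$ in the band, compute

$$\bar\pi(d,v,j)=\max\big\{\bar\pi(d,v,j-1),\ \pi_j\,\bar\pi(d-w_j,v-p_j,j-1)\big\}.$$

Initially $\bar\pi(d,v,0)$ is $1$ if $v=0$ and $0$ otherwise. A first argument above the band of stage $j-1$ is lowered to the top of that band. Any other entry that is not stored counts as $0$.

Every positive entry is the survival probability of a set of weight at most $d$ and profit $v$. Entries are nondecreasing in $d$. Since $d_j-d_{j-1}\ge W(S_j^*)-W(S_{j-1}^*)$, induction gives $\bar\pi(d_j,P(S_j^*),j)\ge\Pi(S_j^*)$. As $d_n=c$, maximising $v\,\bar\pi(c,v,n)$ over $v$ yields the optimum. The running time is $n$ times the size of a band. □

The sharper bound in [17] is $O(ncU)$. When all items are time-bombs, Theorem 5.1 gains a factor $\sqrt{cU/(w_{\max}p_{\max})}$ on it, up to logarithms, and this factor can be as large as $n$. In [17], however, $U$ and $p_{\max}$ refer only to time-bomb items. That algorithm can therefore be faster when deterministic items carry most of the profit.

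## 6. Lower bounds on the running time

Goldberg and Rudolf [12] choose probabilities that force the profit to equal a prescribed value. We extend their construction to force a second equation.

**Lemma 6.1.** *Suppose that weights, profits and a capacity are given, together with integers $h_j\ge0$, $H\ge0$ and $B,M\ge1$. Assume that $h_j/M\le p_j/B\le2$ for all $j$, and that $h(S)=\sum_{j\in S}h_j\le H$ for every feasible $S$. Call a feasible set with $P(S)=B$ and $h(S)=H$ a witness, and put $\gamma=\min\{1/M,\,1/(6B^2)\}$. There are probabilities with $O(\log(n/\gamma))$ bits such that, if a witness exists, every $(1-\gamma/4)$-approximate solution is a witness.*

*Proof.* First take $\pi_j=\exp(h_j/M-p_j/B)\in[e^{-2},1]$. With $\psi(x)=x-1-\ln x$,

$$F(S)=\Big(\ln B-1+\frac HM\Big)-\psi\Big(\frac{P(S)}B\Big)-\frac{H-h(S)}M.$$

The function $\psi$ is convex, with minimum $\psi(1)=0$, and $\psi(1\pm1/B)\ge1/(6B^2)$. A witness thus beats every other kind of feasible set by at least $\gamma$.

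Now round each $\pi_j$ down, by a factor no smaller than $e^{-\gamma/(4n)}$. This lowers each $F(S)$ by at most $\gamma/4$. The claim follows because $\gamma/4-\ln(1-\gamma/4)<\gamma$. □

Abboud et al. [1] proved that, under SETH, Subset Sum with $n$ numbers and target $T$ cannot be solved in time $n^{O(1)}T^{1-\kappa}$ for any constant $\kappa>0$.

**Theorem 6.2.** *Assume SETH, let $\kappa>0$, and let $|I|$ denote the input length. The 01-TB-KP has no deterministic approximation scheme with bit complexity $|I|^{O(1)}\varepsilon^{-3/2+\kappa}$. It also has no deterministic exact algorithm with bit complexity $|I|^{O(1)}(c+p_{\max})^{2-\kappa}$.*

*Proof.* Take a Subset Sum instance with positive numbers $a_j\le T$. For each $k\in\{1,\dots,n\}$, put $a_j'=a_j+(n+1)T$ and $T'=T+k(n+1)T$. A set has $a'$-sum $T'$ exactly when it has $k$ elements and $a$-sum $T$.

Fix an integer $Q\in[1,T]$. Write $a_j'=Qw_j+p_j$ with $Q\le p_j<2Q$, so that $1\le w_j\le(n+2)T/Q$. A set has $a'$-sum $T'$ exactly when $(W(S),P(S))=(c,B)$ for one of the at most $2n$ pairs of positive integers with $Qc+B=T'$ and $Q\le B<2nQ$.

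For each pair, apply Lemma 6.1 with capacity $c$, $h_j=w_j$, $H=c$ and $M=2n\,w_{\max}$. This gives $O(n^2)$ instances, with

$$1/\gamma=O\big(n^2(T/Q+Q^2)\big),\qquad c+p_{\max}=O(n^2T/Q+Q).$$

For $Q=\lceil T^{1/3}\rceil$, the supposed approximation scheme solves Subset Sum in time $(n\log T)^{O(1)}T^{1-2\kappa/3}$. For $Q=\lceil T^{1/2}\rceil$, the supposed exact algorithm does so in time $(n\log T)^{O(1)}T^{1-\kappa/2}$. Both contradict [1]. □

The *convolution test* takes three sequences $A_1,A_2,A_3$, indexed by $\{0,\dots,N\}$, with integer entries in $[0,D]$. It asks whether $A_1(i_1)+A_2(i_2)+A_3(i_3)\le D$ for some $i_1+i_2+i_3=N$. This is the decision version of $(\min,+)$-convolution studied in [10].

**Theorem 6.3.** *If the 01-TB-KP has an approximation scheme with running time $\tilde O(n+\varepsilon^{-\beta})$, then the convolution test can be solved in time $N+N^{2\beta/3}$, up to factors polylogarithmic in $N$ and $D$.*

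*Proof.* Put $Q=\lceil N^{1/3}\rceil$ and $(\tau_1,\tau_2,\tau_3)=(65,68,80)$. For each sequence $s$ and each index $i=Qh+r$ with $0\le r<Q$, create an item $j$ with

$$p_j=3Q\tau_s+r,\qquad h_j=h,\qquad w_j=(D+4)h+A_s(i)+1.$$

There are at most three ways to write $N=QH+r^\circ$ with $H\ge0$ and $0\le r^\circ<3Q$. For each, put $B=639Q+r^\circ$, $c=(D+4)H+D+3$ and $M=4\lceil N/Q\rceil$. The hypotheses of Lemma 6.1 hold, and $1/\gamma=O(N^{2/3})$.

Two items have total profit below $B$, and four have total profit above $B$. For three items, $P(S)=B$ means that their remainders sum to $r^\circ$ and their values $\tau_s$ sum to $213$. The latter forces one item from each sequence. If also $h(S)=H$, the indices sum to $N$, and $S$ is feasible exactly when the three entries sum to at most $D$.

The test therefore has a positive answer exactly when one of these instances has a witness. Each instance has $O(N)$ items. □

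## 7. Conclusions

We have shown that the 01-TB-KP admits an FPTAS, and that under SETH the best exponent of $1/\varepsilon$ is exactly $3/2$. A randomised scheme has nearly linear dependence on the number of items. The same concavity that makes these schemes fast also confines the exact DP to a narrow band. The results are theoretical, and we have not evaluated the algorithms computationally.

One gap remains for nearly linear schemes. Our exponent is $1+\rho$, whereas Theorem 6.3 gives the lower bound $3\rho/2$ if the convolution test requires exponent $\rho$. These values coincide at $\rho=2$ and differ by $0.083$ at $\rho=1.834$. Closing this gap and removing the randomisation are natural next steps.
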